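# Lost Without a Clock? Local Identifiability of Time-Varying Delays in Position-Aided Inertial Navigation with Known Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability results for aided inertial navigation usually treat the aiding delay as a constant. We ask what can be recovered when the delay of a position sensor is an arbitrary unknown continuous function, so that the sensor reveals the vehicle's path but not its timing. We assume noise-free data, known inertial biases, uniform nonzero gravity, and a real-analytic trajectory with nonzero velocity. Under these assumptions, the entire delay function is locally identifiable, despite the unknown initial state, if and only if the trajectory lies outside five explicit families. One family consists of straight lines and vertical helices, and another of the known constant-generator motions. The remaining three involve logarithmic, quadratic, and square-root timing. In the last, the ambiguity cannot be generated by any one-parameter group of time warps. Under the same assumptions, exactly two families remain when the delay is affine in time, and outside the five families, nine generic position fixes with unrelated delays suffice for local recovery.

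## I. Introduction

An aided inertial navigation system corrects the drift of an inertial measurement unit (IMU) by comparing the propagated trajectory with external observations, such as satellite position fixes. The comparison requires knowing when each observation was made. Latency and unsynchronized clocks make that time uncertain, so it is often estimated together with the navigation state.

Whether this is possible depends on the motion. Kelly, Kyaw, and Giamou [1] showed that a constant delay cannot be separated from the initial state along trajectories generated by a constant element of the Galilean Lie algebra. For full-state measurements and fixed biases, they also proved that a continuous delay-shift symmetry forces the generator to be constant.

Clocks, however, drift, and communication delays wander. We therefore ask: *if nothing is known about the timing of the position measurements, along which trajectories can the IMU restore it?* The unknown is now a function. A time warp is generally not a Galilean transformation, and there is no evident reason for the ambiguous warps to form a group.

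We answer the local form of this question for known biases, uniform nonzero gravity, and real-analytic motion without stops. In this setting, the delay fails to be locally identifiable on exactly five families:

- **(A)** straight lines, and circles or helices with a vertical axis, with any speed profile;
- **(B)** the position trajectories of the constant-generator motions of [1];
- **(C)** the curves in (A) traversed in logarithmic time, with a uniform drift added;
- **(D)** circular motion spun up uniformly about a centre that accelerates under gravity and axial thrust;
- **(E)** horizontal parabolas traversed in square-root time.

Family (A) is expected, because the path itself is symmetric. Families (C)–(E) appear to be new. Our main contribution is the proof that the list is complete.

Section II discusses earlier work, and Section III sets up the model. Section IV states the classification and constructs the ambiguities. Section V proves necessity. Section VI gives consequences and examples, and Section VII concludes.

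## II. Background and Related Work

Li and Mourikis [3] studied identifiability of a camera–IMU time offset, and Yang et al. [4] found degenerate motions by linearization. Martinelli [5] developed continuous symmetries as a tool for observability analysis.

The closest work is [1] and its companion report [2], which also considers position-only measurements and minimal measurement counts. We adopt their Galilean model and their term *uninformative*. Both assume a constant delay. Galilean estimators for an unknown delay appear in [6], [7], and Goudar et al. [8] include a non-ideal clock model. We know of no earlier classification of the motions that hide an arbitrary time-varying delay.

Several ideas in our proofs are classical. Finite-dimensional spaces of translates lead to exponential polynomials, as in Levi-Civita's functional equation. The first step of Lemma 3 is a rigidity argument of de Franchis type. Lemma 5 uses instantaneous centres from planar kinematics, and its limiting case is Cardan motion. Corollary 2 uses a dimension count in the spirit of Sontag [12].

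## III. Identifiability and Sliding Families

### A. Navigation Model

The orientation and position satisfy $\dot C=C\omega^\wedge$ and $\ddot r=Cs+g$. The bias-corrected inputs $\omega,s$ and the constant gravity vector $g\neq0$ are known. *Vertical* means parallel to $g$. Put
$$y(t)\triangleq r(t)-\tfrac12t^2g,\qquad f\triangleq\ddot y .$$

The unknown initial condition $X_0$ lies in the nine-dimensional isochronous subgroup of $\mathrm{SGal}(3)$. Any other initial condition has the form $ZX_0$, where $Z=(R,v,p)$ consists of a rotation, a boost, and a translation. With the same inputs, it produces
$$r_Z(t)=Ry(t)+tv+p+\tfrac12t^2g. \tag{1}$$

On a compact observation interval, the sensor reports
$$Y(t)=r\bigl(t-\tau(t)\bigr),$$
where $\tau$ is an unknown continuous function with values in $(0,\tau_{\rm u})$. Let $I$ be the interval of true delayed times $t-\tau(t)$.

**Assumption 1.** The interval $I$ has positive length, $r$ is real analytic near $I$, and $\dot r\neq0$ on $I$.

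This assumption is in force throughout.

**Definition 1 (Local identifiability).** The delay is *locally identifiable* if every pair $(\bar X_0,\bar\tau)$ sufficiently close to $(X_0,\tau)$ that produces the same output has $\bar\tau=\tau$. Delay functions are compared in the uniform norm. Otherwise, the trajectory is *uninformative*.

Once the delay is known, so is $r$ on $I$. By (1), this determines $X_0$ whenever $f$ takes two linearly independent values on $I$.

### B. Sliding Families

**Definition 2 (Sliding family).** A *sliding family* consists of an analytic curve $Z(\alpha)$, with $Z(0)$ the identity, and an analytic time warp $\sigma(t,\alpha)\not\equiv t$, with $\sigma(t,0)=t$, such that
$$P(t,\alpha)\triangleq r_{Z(\alpha)}(t)=r\bigl(\sigma(t,\alpha)\bigr) \tag{2}$$
for $t$ near $I$ and small $\alpha$.

**Lemma 1.** *A trajectory is uninformative if and only if it has a sliding family.*

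*Proof.* Given a sliding family, define $\bar\tau$ by $\sigma(t-\bar\tau(t),\alpha)=t-\tau(t)$. This yields indistinguishable pairs arbitrarily close to the true pair, with $\bar\tau\ne\tau$.

Conversely, for $Z$ near the identity, the equation $\dot r(t)\cdot(r(\sigma)-r_Z(t))=0$ has a unique solution $\sigma(t,Z)$ near $t$. By the implicit function theorem and compactness, this solution is analytic on a neighbourhood of $I$ times a neighbourhood of the identity. A nearby indistinguishable pair with $\bar\tau\neq\tau$ therefore satisfies
$$\int_I|r(\sigma(t,Z))-r_Z(t)|^2dt=0,\qquad \int_I(\sigma(t,Z)-t)^2dt>0 .$$
Both integrals are analytic in $Z$, so these conditions define a semianalytic set. The curve selection lemma [9] states that each point in the closure of a semianalytic set is the endpoint of an analytic arc otherwise contained in the set. An arc ending at the identity gives (2). ∎

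Dots denote $\partial_t$ and primes denote $\partial_\alpha$. A *generic* value of either variable is one outside a discrete set. We shrink intervals when convenient and extend identities by analyticity.

Set $\lambda=\sigma'/\dot\sigma\not\equiv0$ and $\mu=1/\lambda$, so that $\dot P=\mu P'$. Define
$$\Omega^\wedge=R^{\mathsf T}R',\quad G=R^{\mathsf T}g,\quad U=R^{\mathsf T}v+tG,\quad k=R^{\mathsf T}(tv'+p').$$
Differentiation gives
$$\dot y+U=\mu\,(\Omega\times y+k), \tag{3}$$
$$G'=-\Omega\times G,\qquad U'=\dot k-\Omega\times U. \tag{4}$$

**Definition 3 (Separability).** A sliding family is *separable* if $\lambda(t,\alpha)=\lambda_0(t)\lambda_1(\alpha)$.

Separability may be checked on any open set and is unaffected by reparameterizing $\alpha$. Locally, it is equivalent to
$$u\bigl(\sigma(t,\alpha)\bigr)=u(t)+H(\alpha) \tag{5}$$
for a nonconstant analytic $u$. In one direction, take $\dot u=1/\lambda_0$ and $H'=\lambda_1$. In the other, (5) gives $\lambda=H'/\dot u$, even if $u$ is complex-valued. Thus separable warps belong to a one-parameter group.

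## IV. Uninformative Trajectories

For constant vectors $r_*,m,a,\omega_0\in\mathbb R^3$, write
$$h(u)\triangleq r_*+um+\exp(u\omega_0^\wedge)a .$$
In the table, $b$ and $f_0$ are constant vectors and $t_0\notin I$.

| Family | Trajectory | Conditions |
|---|---|---|
| (A) | $r=h(u(t))$ | $u$ analytic, $\dot u\ne0$, $\ \omega_0\times m=\omega_0\times g=0$ |
| (B) | $\ddot r=g+\exp(t\omega_0^\wedge)f_0$ | none |
| (C) | $r=h(\ln\lvert t-t_0\rvert)+tb$ | $\omega_0\times m=\omega_0\times g=0$ |
| (D) | $r=h\bigl(\tfrac12(t-t_0)^2\bigr)$ | $\omega_0\times m=\omega_0\times g$ |
| (E) | $r=r_*+wa+w^2b$, $\ w=\sqrt{\lvert t-t_0\rvert}$ | $a,b$ horizontal and independent |

**Theorem 1 (Sufficiency).** *Under Assumption 1, every trajectory in (A)–(E) is uninformative.*

*Proof.* By (1), it suffices to find $R(\alpha)$ and $\sigma$ for which
$$r(\sigma)-Rr(t)-\tfrac12t^2(g-Rg) \tag{6}$$
is affine in $t$.

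For (A)–(D), take $R=\exp(\alpha\omega_0^\wedge)$. In (B), the warp $\sigma=t+\alpha$ makes the second derivative of (6) vanish. In (A), (C), and (D), let $u(t)$ be the argument of $h$ and define $\sigma$ by $u(\sigma)=u(t)+\alpha$. We have
$$h(u+\alpha)-Rh(u)=u\,(m-Rm)+\text{const}.$$
In (A) and (C), $R$ fixes both $m$ and $g$. In (C), the drift contributes an affine term because $\sigma=t_0+e^\alpha(t-t_0)$. In (D), $m-Rm=g-Rg$, so the quadratic terms cancel.

For (E), define
$$w(\sigma)=\kappa w(t)+\alpha,\qquad \kappa=\frac{|a|}{|a+2\alpha b|}.$$
Then $r(\sigma)=\kappa w\,(a+2\alpha b)$ plus terms affine in $t$. Let $R$ be the rotation about the vertical that takes $a$ to $\kappa(a+2\alpha b)$. Again (6) is affine, and Lemma 1 applies. ∎

**Theorem 2 (Necessity).** *In the known-bias model of Section III, under Assumption 1, every uninformative trajectory belongs to one of (A)–(E).*

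## V. Proof of Necessity

We first classify separable families. We then show that, for a path that is not straight, (E) is the only possible source of a nonseparable family.

### A. Separable Families

**Proposition 1.** *A trajectory with a separable sliding family belongs to one of (A)–(D). If $\lambda_0$ is affine, it belongs to (B) or (C).*

*Proof.* Choose a real $u$ as in (5), with $\dot u\ne0$, and write $r=\gamma(u)$. Then $P=\gamma(u+\beta)$, where $\beta=H(\alpha)$ fills a nondegenerate interval containing zero. By (1), the components of $\gamma(u+\beta)-\frac12t^2g$ lie in
$$\mathcal F=\operatorname{span}\{1,t,y_1,y_2,y_3\}.$$
Differentiating in $\beta$ shows that the derivatives of each component of $\gamma$ are linearly dependent. Hence $\gamma$ is an exponential polynomial and extends to $\mathbb R$.

Consider
$$F(t,\beta)=\dot u^2\gamma_{uu}(u+\beta)+\ddot u\,\gamma_u(u+\beta)-g .$$
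Along the family, $F=Rf$. By analyticity,
$$F(t_1,\beta)\cdot F(t_2,\beta)\ \text{ is independent of }\beta\in\mathbb R. \tag{7}$$

We use a standard fact. A continuous curve in $\mathbb R^3$ with shift-invariant inner products has the form $\exp(u\omega_0^\wedge)b_0$, because the shifts define a continuous orthogonal group on its span. We may also change $u$ affinely.

*Case 1: $\ddot u\equiv0$.* Take $u=t$. Applying the preceding fact to $f$ gives (B).

*Case 2: $\ddot u/\dot u^2$ is a nonzero constant.* Take $u=\ln|t-t_0|$. Then
$$F=(t-t_0)^{-2}\psi(u+\beta)-g,\qquad \psi=\gamma_{uu}-\gamma_u .$$
Constancy of $|F|^2$ at two values of $t$ shows that $|\psi|$ and $g\cdot\psi$ are constant. By (7), $\psi$ then has shift-invariant inner products. It is therefore constant or rotates uniformly about the vertical. Solving $\gamma_{uu}-\gamma_u=\psi$ gives (C). Analyticity forces $t_0\notin I$ unless $\psi=0$, which gives (B).

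These two cases cover every affine $\lambda_0$.

*Case 3: $\ddot u/\dot u^2$ is not constant.* Boundedness of $F$ at two suitable values of $t$ shows that $\gamma_u$ is bounded on $\mathbb R$. A bounded exponential polynomial is trigonometric, so
$$\gamma(u)=r_*+um+\sum_{j=1}^N\operatorname{Re}\bigl(A_je^{i\nu_ju}\bigr),\qquad 0<\nu_1<\dots<\nu_N,\quad A_j\ne0 .$$
Separating the functions of $\beta$ shows that $\mathcal F$ contains each $\cos\nu_ju$ and $\sin\nu_ju$, as well as the components of $um-\frac12t^2g$. Since $\dim\mathcal F\le5$, we have $N\le2$.

Suppose $N=2$. Every element of $\mathcal F$, including $t$, is then trigonometric in $u$. It follows that $m=0$ and $t^2\in\mathcal F$. Comparing highest frequencies, we may normalize $u$ so that $\nu_1=1$, $\nu_2=2$, and $t=t_0+t_1\cos u$.

In the basis $1,t,t^2,\sin u,\sin2u$, the coefficient of $\sin ju$ in $\gamma(u+\beta)$ is $b_j(\beta)=-\operatorname{Im}(A_je^{ij\beta})$. By (1), $b_j(\beta)=Rb_j(0)$. Constant length forces each $b_j$ to span a plane, and constancy of $b_1\cdot b_2$ forces these planes to be orthogonal subspaces. This is impossible in $\mathbb R^3$.

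If $N=0$, the path is straight and belongs to (A). If $N=1$, the two nonzero frequencies in $|F|^2$ give
$$A_1\cdot A_1=0,\qquad A_1\cdot(\ddot u\,m-g)=0 .$$
Here and below, dot products of complex vectors are bilinear. Thus $\gamma$ has the form $h$, and $\ddot u\,\omega_0\times m=\omega_0\times g$. If $\omega_0\times m=0$, we obtain (A). Otherwise $\ddot u$ is constant, and it is nonzero in this case. Normalizing $u=\frac12(t-t_0)^2$ gives (D), with $t_0\notin I$ because $\dot r(t_0)=0$. ∎

### B. Families Without Rotation

**Lemma 2.** *If the path is not straight and $R$ is constant, the family is separable.*

*Proof.* Here $k=tv'+p'=\lambda(\dot r+v)$. For generic $\alpha$, the vectors $v'$ and $p'$ are independent, since otherwise the path has a fixed tangent direction. Differentiating in $\alpha$ and crossing with $k$ gives
$$k'\times k=\lambda\,v'\times p'.$$
Thus $\lambda$ is a polynomial in $t$, and $\dot r=k/\lambda-v$ is rational. The vector $k$ has no zero, even for complex $t$. The zeros of $\lambda$, with multiplicity, are therefore the poles of $\dot r$, which do not depend on $\alpha$. ∎

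### C. Algebraic Trajectories

Call a vector function *algebraic* if all its components are algebraic over $\mathbb R(t)$, and *transcendental* otherwise.

**Lemma 3.** *Suppose $r$ is algebraic, its path is not straight, and the family is not separable. Then $r$ belongs to (E), and*
$$w(\sigma)=\kappa(\alpha)w(t)+\nu(\alpha),\qquad \nu\not\equiv0. \tag{8}$$

*Proof.* Let $S$ and $\Gamma$ be the compact Riemann surfaces of the fields $\mathbb C(t,r)$ and $\mathbb C(r)$. Let $\Delta\subset S$ be the finite set of poles of $t$ and $r$, and let $\Delta_\Gamma\subset\Gamma$ be the set of poles of $r$.

The components of $P(\cdot,\alpha)$ lie in $\mathbb C(t,r)$ and satisfy exactly the polynomial relations of $r$. They define a nonconstant holomorphic map $\pi_\alpha:S\to\Gamma$. We have $\pi_\alpha^{-1}(\Delta_\Gamma)\subset\Delta$, and $\pi_\alpha=\pi_0\circ\sigma$ on $I$.

*Step 1: the path is polynomial.* Suppose $\Gamma$ has positive genus or $\Delta_\Gamma$ has at least two points. Then $\Gamma$ carries a nonzero differential $\eta$ that is holomorphic except for at most simple poles in $\Delta_\Gamma$ [10].

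The form $\pi_\alpha^*\eta$ has at most simple poles in $\Delta$, so it is determined by its periods on $S\setminus\Delta$. These lie in the countable period group of $\eta$, leaving countably many possibilities. Continuity in $\alpha$ forces $\pi_\alpha^*\eta=\pi_0^*\eta$. A primitive of this form satisfies (5), a contradiction.

Hence $\Gamma$ is a sphere with one pole. Choose a coordinate $x$ with a simple pole there. We may take $x$ real on the path, since the space of functions with at most that pole is invariant under conjugation. Then
$$r=\gamma(x)=\sum_{i=0}^d\gamma_ix^i,\qquad \gamma_i\in\mathbb R^3,\quad e\triangleq\gamma_d\neq0,\quad d\ge2 .$$

*Step 2: the rotation is about the vertical.* Put $x_\alpha=x\circ\pi_\alpha$. Since $\gamma(x_\alpha)=P$, these functions have poles of bounded order, all in $\Delta$. They form an analytic curve in a fixed finite-dimensional space. In particular, for generic $\alpha$, the pole order of $x_\alpha'$ nowhere exceeds that of $x_\alpha$.

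If $x_\alpha'$ were always constant on $S$, then $u=x_0$ would satisfy (5). So there is a point where, for generic $\alpha$, $x_\alpha'$ and $x_\alpha$ have poles of orders $j$ and $M$, with $1\le j\le M$. At this point,
$$P'=x_\alpha'\gamma_x(x_\alpha)=R'y+tv'+p'$$
has order $N=(d-1)M+j$, and its leading coefficient is a nonzero multiple of $e$.

Suppose the pole order of $t$ there is less than $N$, and let $y_N$ be the Laurent coefficient of $y$ of pole order $N$. Then $Ry_N$ moves nontrivially along a complex line in the direction $e$, while $Ry_N\cdot Ry_N$ is constant. This is impossible because $e\cdot e>0$.

Thus $t$ has order at least $N>dM/2$. In the identity
$$\tfrac12t^2(g-Rg)=P-Rr-tv-p,$$
every term on the right has lower order than $t^2$. Hence $Rg=g$ and
$$\gamma(x_\alpha)=Rr+tv+p. \tag{9}$$
Moreover, $v\not\equiv0$. Otherwise the same Laurent argument, applied to $r$, gives a contradiction.

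*Step 3: the warps are affine in $x$.* Differentiating (9) gives
$$x_\alpha'\gamma_x(x_\alpha)=W\times\gamma(x_\alpha)+ta+b,$$
where $W=R\Omega$ and $a=R(R^{\mathsf T}v)'$ is generically nonzero. Since the path is not straight, $a\times\gamma_x\not\equiv0$. Crossing with $a$ therefore expresses $x_\alpha'$ as a rational function of $x_\alpha$. The bound on pole orders forces this function to be affine. Consequently $j=M$ and
$$x_\alpha=\kappa w+\nu,\qquad w\triangleq x_0,\quad\kappa(0)=1,\quad\nu(0)=0 .$$

By (9), $t$ is a polynomial in $w$ of degree at most $d$. Its pole order is at least $N=dM$, so the degree is exactly $d$. Translate $x$ so that this polynomial has no $w^{d-1}$ term. We have $\nu\not\equiv0$, since otherwise $u=\ln|w|$ satisfies (5).

*Step 4: the degree is two.* The coefficient of $w^{d-1}$ in (9) gives
$$\kappa^{d-1}(\gamma_{d-1}+d\nu e)=R\gamma_{d-1}. \tag{10}$$
Thus $\gamma_{d-1}\ne0$. Taking norms expresses $\kappa$ as an analytic function of $\nu$ on an unbounded interval, with $\kappa\asymp|\nu|^{-1/(d-1)}$ at infinity.

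If $d\ge3$, eliminating $v$ between the coefficients of $w^d$ and $w^{d-2}$ gives, for a constant $c$,
$$\kappa^{d-2}\Bigl(\gamma_{d-2}+(d-1)\nu\gamma_{d-1}+\tbinom d2\nu^2e\Bigr)-c\kappa^de=R(\gamma_{d-2}-ce).$$
The squared norm of the left side is constant on a nondegenerate interval of $\nu$, hence on the unbounded interval. But it tends to infinity there. So $d=2$.

Now $t-t_0$ is a multiple of $w^2$, and $r=\gamma_0+w\gamma_1+w^2e$. By (10), the plane spanned by $\gamma_1$ and $e$ contains a nontrivial arc of the horizontal circle traced by $R\gamma_1$. That plane is therefore horizontal. Rescaling $w$ gives (E) and (8). ∎

### D. Transcendental Trajectories

**Lemma 4.** *If $r$ is transcendental, all the rotations $R(\alpha)$ share an axis.*

*Proof.* Suppose the vectors $\Omega(\alpha)$ are not all parallel. Let $E\subset\mathbb C^7$ be the Zariski closure of the curve $(t,y,\dot y)$, with coordinates $(t,y,\xi)$ and fibres $E_t$. By (3),
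$$(\xi+U)\times(\Omega\times y+k)=0\quad\text{on }E\text{, for every }\alpha. \tag{11}$$

For a fixed real vector $n$, the following statements hold for all but finitely many $t$.

- If $n\cdot y(t)$ is transcendental, then $n\cdot y$ is unbounded on $E_t$. Indeed, the map $(t,n\cdot y):E\to\mathbb C^2$ has dense constructible image.
- If $n\cdot y(t)$ is algebraic, so is its derivative, and $n\cdot\xi$ is bounded on $E_t$.

Fix a large real $t$. Choose $(y_j,\xi_j)\in E_t$ with $|y_j|\to\infty$ and $y_j/|y_j|\to e\in\mathbb C^3$. If the vectors $\Omega$ span a plane with unit normal $n$, and $n\cdot y$ is transcendental, require also that $|n\cdot y_j|\to\infty$. For generic $\alpha$ we have $\Omega\times e\ne0$, so for large $j$,
$$\xi_j+U=\mu_j(\Omega\times y_j+k). \tag{12}$$

We claim that $\xi_j=o(|y_j|)$. Otherwise, along a subsequence, $|\xi_j|\ge c|y_j|$ for some $c>0$, and $\xi_j/|\xi_j|$ converges. The limit is parallel to $\Omega\times e$, hence orthogonal to every $\Omega$. The vectors $\Omega$ therefore span a plane, and the limit is a multiple of its unit normal $n$. Thus $n\cdot\xi_j$ is unbounded, so our choice ensures $|n\cdot y_j|\to\infty$. Projecting (12) onto the plane gives
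$$(\xi_j+U)_\parallel=\mu_j\bigl((n\cdot y_j)\,\Omega\times n+k_\parallel\bigr).$$
Since $\mu_j$ is bounded away from zero, $(\xi_j)_\parallel$ tends to infinity with limiting direction $\Omega\times n$. This direction cannot depend on $\alpha$, a contradiction.

Hence $\mu_j\to0$, and $(\xi_j+U)\cdot y_j=\mu_j\,k\cdot y_j=o(|y_j|)$. Subtracting this relation at two values of $\alpha$ shows that $U\cdot e$ is independent of $\alpha$. A limit of the normalized vectors $(\xi_j,1)$ in (11) also gives a nonzero pair $(\xi_*,\varepsilon)$ with
$$(\xi_*+\varepsilon U)\times(\Omega\times e)=0.$$

Now let $t\to\infty$, so that $U/t\to G$. Normalize $(\xi_*,\varepsilon t)$ and pass to a convergent subsequence. We obtain constants $e\ne0$ and $(\xi_*,\varepsilon)\neq0$ such that, for all $\alpha$,
$$G\cdot e=\text{const},\qquad(\xi_*+\varepsilon G)\times(\Omega\times e)=0 .$$

By (4), $G$ is a nonconstant curve on a sphere. The real and imaginary parts of $e$ must therefore be parallel, and we may take $e$ real. The component $G_\perp$ orthogonal to $e$ traces a circular arc.

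From $G'\cdot e=0$ we get $G\cdot(\Omega\times e)=0$. Thus $\xi_*+\varepsilon G$ is orthogonal to both $e$ and $G_\perp$. The identity $\xi_*\cdot G_\perp+\varepsilon|G_\perp|^2=0$ along a circular arc forces $\varepsilon=0$ and $\xi_*\parallel e$. Orthogonality to $e$ then gives $\xi_*=0$, a contradiction. ∎

Suppose now that $R$ is a nonconstant rotation about a fixed axis $n$. Identify $n^\perp$ with $\mathbb C$, write $\langle a,b\rangle=\operatorname{Re}(a\bar b)$, and let $z$ be the projection of $y$. On a subinterval, use the rotation angle as $\alpha$. With $U$ and $k$ also projected, and $q\triangleq ik$, equations (3) and (4) become
$$\dot z+U=i\mu(z-q),\qquad iU'=\dot q+U. \tag{13}$$
We also note that
$$\text{if the projected path lies on a line, then }\ddot z\equiv0, \tag{14}$$
because the component of $e^{i\alpha}\ddot z$ normal to that line must be independent of $\alpha$.

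**Lemma 5.** *If $z$ is transcendental, the family is separable.*

*Proof.* We show that $\mu'=0$. For each $\alpha$, the functions $q$ and $U$ are affine in $t$. We distinguish whether $1,\operatorname{Re}z,\operatorname{Im}z$ are linearly dependent over the real algebraic functions of $t$.

*Case 1: they are dependent.* Write $z=z_0+\zeta e^{i\theta}$, where $z_0$ and $e^{i\theta}$ are algebraic and $\zeta$ is real and transcendental. Define real quantities by
$$e^{-i\theta}(q-z_0)=q_1+iq_2,\qquad e^{-i\theta}(U+\dot z_0)=U_1+iU_2,$$
and put $b=\dot\theta q_2-U_1$ and $c=U_2+\dot\theta q_1$. Then (13) reads
$$\mu=\dot\theta+\frac c{\zeta-q_1},\qquad \dot\zeta=b+\frac{cq_2}{\zeta-q_1},\qquad U_1'=\dot q_2+c,\qquad U_2'=b-\dot q_1 .$$
Since $\zeta$ is transcendental, the rational function of $\zeta$ in the second equation is independent of $\alpha$. Thus $b'=(cq_2)'=0$, and the third equation becomes
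$$c=\dot\theta q_2'-\dot q_2. \tag{15}$$

If $cq_2\equiv0$, then (15) gives $c\equiv0$, and $\mu=\dot\theta$. Otherwise the pole $q_1$ is also independent of $\alpha$. So is $c'=U_2'=b-\dot q_1$. Hence $c$ is affine in $\alpha$, and $q_2$ is a function of $t$ divided by $c$.

Equation (15) is now an identity of rational functions of $\alpha$. If $c'\ne0$, its left side is unbounded as $\alpha\to\infty$, while its right side tends to zero. Therefore $c'=0$ and $\mu'=0$.

*Case 2: they are independent.* Differentiating $\langle\dot z+U,z-q\rangle=0$ and the first equation of (13) gives
$$\langle\dot z,q'\rangle=\langle U',z\rangle-\langle U,q\rangle', \tag{16}$$
$$U'=i\mu'(z-q)-i\mu q'. \tag{17}$$
If $q'\equiv0$, independence gives $U'=0$, and then $\mu'=0$.

Next suppose $q'=\rho(t,\alpha)e(t)$, with $e$ algebraic and $\rho\not\equiv0$ real. Divide (16) by $\rho$. Independence shows that $b\triangleq U'/\rho$ and $\langle b,q\rangle+\langle U,e\rangle$ do not depend on $\alpha$. Differentiating the latter gives $2\rho\langle b,e\rangle=0$. Thus $U'$ is a real multiple of $iq'$. Since $z-q$ is not parallel to $e$, (17) gives $\mu'=0$.

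It remains to treat the case in which two values of $q'$ are independent for generic $t$. Solving (16) gives $\dot z=Az+B$, where $A$ is real-linear and the coefficients are rational in $t$. Consider the polynomials in the two real coordinates of $x$,
$$Q_\alpha(x)=\langle Ax+B+U,\ x-q\rangle .$$
They vanish at $z$, and their differences are affine. They therefore all equal one polynomial $Q$. Note that $Q(q)=0$ and $\nabla Q(q)=Aq+B+U$.

If the quadratic part of $Q$ vanishes, independence gives $Q=0$. Then $A$ is multiplication by $im(t)$ for a real $m$, and $\dot z+U=im(z-q)$. Thus $\mu=m(t)$.

We finish by showing that $Q$ cannot have degree two. If it did, independence would exclude linear factors, even complex ones, so $Q=0$ would be a nondegenerate conic for generic $t$. The polynomial $\partial_tQ+\langle\nabla Q,Ax+B\rangle$ also vanishes at $z$. It must be a multiple of $Q$, since otherwise $z$ would be algebraic. Hence every solution of $\dot x=Ax+B$ that starts on the conic remains on it.

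Replace $z$ by such a solution in the projection of (1). The resulting map of $(t,\alpha)$ has partial derivatives
$$e^{i\alpha}(\dot x+U)\qquad\text{and}\qquad ie^{i\alpha}(x-q),$$
which are parallel because $Q(x)=0$. Fix a generic $t_1$ and an $\alpha_1$ with $q'\ne0$, and choose $x(t_1)=q(t_1,\alpha_1)$. At this point $\dot x+U=\nabla Q(q)\ne0$. The map therefore has constant rank one nearby, and its image is a regular analytic curve.

Hold $t=t_1$. Write $\epsilon=\alpha-\alpha_1$, $q'=\rho e^{i\chi}$ with $\rho>0$, and $\ell=\rho'/\rho$. We have
$$q(\alpha)-q(\alpha_1)=\Bigl[\epsilon q'+\tfrac1{24}\epsilon^3q'''\Bigr]_{\alpha_1+\epsilon/2}+O(\epsilon^5).$$
The signed arc length $s$ and heading $\psi$ along the image consequently satisfy
$$s=\tfrac12\rho\bigl(\epsilon^2+\tfrac13\ell\epsilon^3\bigr)+O(\epsilon^4),$$
$$\psi=\text{const}+\epsilon+\Bigl[\chi+\tfrac1{24}\epsilon^2\operatorname{Im}\frac{q'''}{q'}\Bigr]_{\alpha_1+\epsilon/2}+O(\epsilon^4),$$
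with $\rho,\ell$ evaluated at $\alpha_1$.

On a regular curve, $\psi-\psi_0$ is a constant multiple of $s$ up to $O(\epsilon^4)$. The linear term gives $\chi'(\alpha_1)=-2$. As $\alpha_1$ was arbitrary, $\chi'\equiv-2$, and so $\operatorname{Im}(q'''/q')=-4\ell$. Thus
$$\psi-\psi_0=-\tfrac16\bigl(\ell\epsilon^2+\tfrac12\ell'\epsilon^3\bigr)+O(\epsilon^4).$$
Comparison with $s$ gives $\ell'=\frac23\ell^2$, or equivalently $(\rho^{-2/3})''=0$.

The conic traced by $q$ has curvature $2/\rho$. For any nondegenerate conic, the $2/3$ power of the curvature is a quadratic form in the unit tangent, as the standard forms of the ellipse, hyperbola, and parabola show. Hence $\rho^{-2/3}=c_0+c_1\cos(4\alpha+c_2)$. Being affine, this function is constant.

The conic is therefore a circle, with $q=q_c+q_re^{-2i\alpha}$ and $z(t_1)=q_c+q_re^{2i\vartheta}$. The projection of $P'(t_1,\alpha)$ is
$$ie^{i\alpha}(z-q)=-2q_re^{i\vartheta}\sin(\alpha+\vartheta),$$
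which has a fixed direction. The projected path is straight, and (14) contradicts the transcendence of $z$. ∎

### E. Completing the Proof

**Proposition 2.** *If the path is not straight, every sliding family is separable, unless $r$ belongs to (E) and (8) holds.*

*Proof.* Lemma 3 handles algebraic $r$, so assume $r$ is transcendental. By Lemma 4, the rotation axis $n$ is fixed. Lemma 2 applies if $R$ is constant. It also applies if $\ddot z\equiv0$, because $Ry-y$ is then affine in $t$ and can be absorbed into $v$ and $p$. Lemma 5 applies if $z$ is transcendental.

In the remaining case, $z$ is algebraic, $\ddot z\not\equiv0$, and $n\cdot r$ is transcendental. Regard the projection of $r$ onto $n^\perp$ as a trajectory under the same gravity. Projecting $v$ and $p$ gives it a sliding family with the same $R$ and $\sigma$. Its path is not straight, by (14). By Lemma 3, the family is separable or satisfies (8).

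In the latter case, write $n\cdot r=L(w)$. By (1), $L(\kappa w+\nu)-L(w)$ is a polynomial in $w$. Set $x=\kappa w+\nu$, so that $x'=\ell(\alpha)x+\ell_0(\alpha)$. Differentiating shows that $(\ell x+\ell_0)L_x(x)$ is a polynomial in $x$.

Since $L$ is not a polynomial, $L_x$ has a single pole $x_*$, which does not depend on $\alpha$. It follows that $x'=\ell\,(x-x_*)$. Hence $u=\ln|w-x_*|$ satisfies (5), and the family is separable. ∎

*Proof of Theorem 2.* Straight paths belong to (A). For any other uninformative trajectory, Lemma 1 provides a sliding family, and Propositions 1 and 2 place the trajectory in (A)–(E). ∎

## VI. Consequences and Examples

### A. Clock Offset and Skew

**Corollary 1.** *Assume known biases and Assumption 1, and restrict the true and candidate delays to affine functions of time. The delay is locally identifiable if and only if the trajectory belongs to neither (B) nor (C).*

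*Proof.* The warps constructed for (B) and (C) are affine. Conversely, add the analytic condition $\int_I\ddot\sigma^2dt=0$ to the proof of Lemma 1. This gives a sliding family with $\sigma=\kappa t+\nu$.

If the family is separable, then $\lambda_0$ is affine and Proposition 1 gives (B) or (C). The warps in (8) are not all affine in $t$, so by Proposition 2 only straight paths remain.

Write such a trajectory as $r=r_*+\zeta(t)e$. The norm $|\ddot P-g|$ is independent of $\alpha$, so continuity gives $\kappa^2\ddot\zeta(\sigma)=\ddot\zeta(t)$. Either $\ddot\zeta\equiv0$, which gives (B), or $u=\int|\ddot\zeta|^{1/2}dt$ satisfies (5) and the family is separable. ∎

### B. Finitely Many Fixes

Suppose each position fix has its own unknown delay. On (A)–(E), the sliding families remain indistinguishable however many fixes are taken.

**Corollary 2.** *Assume known biases and Assumption 1, and let $r$ lie outside (A)–(E). Then nine fixes locally determine their nine delays and the trajectory on $I$, provided their delayed times are chosen successively in $I$, each outside a finite set.*

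*Proof.* Interchanging $r$ and $r_Z$ in the construction of Lemma 1 gives an analytic function $F(t,Z)$ that vanishes exactly when $r(t)$ lies on the arc of $r_Z$ near time $t$. Let $\mathcal Z_0=\{Z:r_Z=r\text{ on }I\}$. By Theorem 2, for $Z$ near the identity, $F(\cdot,Z)\equiv0$ only if $Z\in\mathcal Z_0$.

A real-analytic germ has finitely many irreducible components, and a proper analytic subgerm of an irreducible germ has smaller dimension [11]. Consider the germ at the identity of the set of $Z$ consistent with the fixes chosen so far. In each component not contained in $\mathcal Z_0$, select an analytic arc leaving $\mathcal Z_0$. Only finitely many $t\in I$ make $F(t,\cdot)$ vanish along one of these arcs.

A fix at any other time lowers the dimension of every such component. After nine fixes, the germ lies in $\mathcal Z_0$. Since $\dot r\ne0$, the delays are then locally determined as well. ∎

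### C. Symmetry Orbits and the Jacobian

The ambiguities constructed in [1] come from a one-parameter group of time shifts. Family (E) admits no ambiguity generated by a one-parameter group of time warps. Such an ambiguity would be separable, so Proposition 1 would place the trajectory in (A)–(D). However, its path is a parabola, which excludes (A). Also, $|\ddot r|$ is proportional to $|t-t_0|^{-3/2}$, whereas $r$ is entire in (B) and (D), and $|\ddot r|$ is an inverse square in (C).

Linearization does not recover the classification either. Take $r=(t^3/3,\,t^4/4,\,0)$ on $I=[1,2]$. Since $t^{-2}\dot r=(1,t,0)$, a delay perturbation equal to $t^{-2}$ at delayed time $t$ is cancelled to first order by a boost and a translation. The stacked Jacobian is therefore rank deficient for every set of fixes.

Nevertheless, the delay is locally identifiable. The path is neither straight nor helical, and polynomial trajectories in (B)–(E) have degree at most two.

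### D. Practical Examples

- **(A)** A vehicle follows a straight rail or a spiral ramp. Varying its speed cannot restore the timing as long as it keeps moving.
- **(B)** An aircraft flies a steady coordinated turn. With position aiding, the attitude history plays no role.
- **(C)** The motion $r=(t,\ln t,0)$ hides a combined clock skew and offset.
- **(D)** A body starts from rest under constant axial thrust and constant angular acceleration about that axis, with the sensors mounted together off the axis.
- **(E)** The horizontal motion $r=(\sqrt t,t,0)$ is uninformative. Tilting its plane by any angle that makes it nonhorizontal restores local identifiability.

## VII. Conclusion

For known biases, uniform nonzero gravity, and analytic motion without stops, we classified the trajectories along which an IMU cannot locally restore the timing of position measurements. Although the unknown delay is an arbitrary continuous function, only five families occur. Four are explained by one-parameter groups of time warps, and the square-root parabolas are not.

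The results are local and noise-free. All five families remain uninformative when the biases are unknown, but we do not claim that the list is then complete. That classification, the effect of stops, and the sensitivity of the recovered delay to noise are left for future work.
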